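# Social Group Utility Maximization Without a Potential: Tight Welfare Guarantees for the Best Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social group utility maximization (SGUM) framework of Chen, Gong, Yang and Zhang, each user maximizes a sum of utilities weighted by its social ties. The outcome is meant to approach network utility maximization (NUM) as the ties strengthen, but their bound on the gap covers one potential game with symmetric ties. We bound the gap for every finite SGUM game, with arbitrary utilities and arbitrary real ties $w_{nm}$. Suppose that user $n$ can change the utility of user $m$ by at most $J_{nm}$, and let $\delta_n=\min_{\lambda\ge0}\sum_m J_{nm}|1-\lambda w_{nm}|$, where $w_{nn}=1$ and $J_{nn}>0$. In the worst case over such utilities, the gap at the best coarse correlated equilibrium is exactly $\sum_n\delta_n$. The gap at the best correlated equilibrium is at most an absolute constant times $\sum_n(M_n-1)\delta_n$, where $M_n$ is the number of strategies of user $n$. The linear dependence on $M_n$ is necessary, and no bound that vanishes with the $\delta_n$ holds for Nash equilibria. Given a target profile, a distributed algorithm approaches these guarantees relative to that target, in expectation and on time average, at a polynomial rate. The main tool is a new inequality: the law of a time-homogeneous, continuous-time Markov chain on $M$ states travels a total variation distance of $O(M)$ over all time.

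## I. Introduction

The owners of wireless devices are often relatives, friends or colleagues, and may accept some loss to reduce the interference that they cause each other. Chen, Gong, Yang and Zhang [1] model this with the SGUM game, in which each user adds the utilities of other users to its own, weighted by social ties. With no ties this is a non-cooperative game. With all ties equal to one, every user maximizes the NUM objective. The value of the framework depends on what happens in between: how much of the NUM optimum can a given social graph sustain in equilibrium?

For spectrum access, [1] gives an attractive answer. Some socially-aware Nash equilibrium (SNE) has a gap from NUM that is at most linear in the missing tie strengths $1-w_{nm}$. The proof uses a potential function, which requires symmetric ties, equal powers, an undirected interference graph and utilities linear in interference. The data rate game, which this method does not reach, is left open there. So is the analysis of negative ties.

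Without a potential, the difficulty is that deviations cascade. When ties are strong, one profitable deviation from the optimum costs little welfare. However, it can provoke further deviations, and the losses accumulate. In fact the statement of [1] fails for Nash equilibria. With three users, two channels and an arbitrarily small asymmetry in the ties, the only SNE can suffer 50% more interference than the optimum.

We show that the linear guarantee holds for every finite game once the users' choices may be correlated. Correlation is natural here, since a spectrum database already sends a message to every user. Our results are as follows.

- For every physical graph and every social graph, we determine exactly the worst-case gap at the best coarse correlated equilibrium (Theorem 1). The ties may be asymmetric or negative.
- The same formula holds for correlated equilibria when users have two strategies. With $M$ strategies it holds within a factor $O(M)$, and this order is optimal (Theorem 2 and Proposition 1).
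- We give a distributed algorithm that turns any target profile into an approximate equilibrium with the corresponding expected loss (Theorem 4). It uses one public random number per round and polynomially many rounds. Finding a good target remains an ordinary NUM problem.

The upper bounds follow from a theorem on general finite games: every game close to a potential game has an *exact* correlated equilibrium that nearly maximizes the potential (Theorem 3).

Section II reviews related work and Section III sets up the model. Section IV states the bounds on the gap, and Section V presents the algorithm. Section VI treats spectrum access, power control and random access. Sections VII and VIII discuss extensions and conclude. All proofs are in the appendices.

## II. Related Work

Games with social context were studied in [2], and the existence of potentials for them in [3]. The price of anarchy under altruism is bounded in [4], [5] for classes of games that satisfy smoothness conditions. Apt and Schäfer [6] ask how much altruism makes an optimum itself a Nash equilibrium. We bound the loss at the best equilibrium, for any ties and without structural assumptions on the utilities.

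For games close to potential games, Candogan, Ozdaglar and Parrilo [7] show that several dynamics approach sets of *approximate* equilibria. The $\alpha$-potential approach also yields approximate equilibria, and has recently been applied to asymmetric interactions and social efficiency [8]. An approximate equilibrium need not be near an exact one. Ui [9] and Morris and Ui [10] prove that potential maximizers are robust to incomplete information, which is a limit statement about a fixed game. To our knowledge, no bound like Theorem 3 was known: it concerns exact equilibria, is linear in the perturbation, and has a constant independent of the potential.

Our argument starts from the duality proofs of Hart and Schmeidler [11] and Nau and McCardle [12], made algorithmic in [13]. These read the multipliers of a player's incentive constraints as a Markov chain and take the product of the stationary distributions. That choice does not control welfare, and in general finding an equilibrium better than the worst one is NP-hard [14]. We instead start all the chains at a target profile and stop them at a common exponential time. Averages along a trajectory also replace fixed points in [15], for a different purpose.

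The algorithm is a form of regret matching [16], analyzed by the queue drift method that Neely applied to correlated equilibria [17]. The methods of [17], [18] find optimal equilibria by repeatedly maximizing an incentive-adjusted objective over all profiles. Marden [19] selects efficient equilibria asymptotically, by stochastic stability. Our algorithm needs only one good profile.

Finally, Aldous and Shepp [20] showed by a martingale argument that a chain with few states cannot be an accurate clock. Lemma 3 below is in that spirit. Yao's theorem on phase-type densities [21] implies that the law of an $M$-state chain moves at speed $O(M/t)$ at time $t$. That bound is not integrable, whereas Theorem 5 bounds the integral of the speed.

## III. The SGUM Framework with Correlated Play

### A. Physical Graph Model

Each user $n\in\{1,\dots,N\}$ has a finite strategy set $\mathcal X_n$ of size $M_n\ge2$ and an individual utility $U_n(x)$, where $x=(x_1,\dots,x_N)$. The network utility is $V=\sum_nU_n$, and $V^*=\max_xV(x)$ is the NUM optimum.

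The weighted physical graph is a nonnegative matrix $J$ with $J_{nn}>0$. The utilities *conform to* $J$ if
$$|U_m(x)-U_m(y)|\le J_{nm}$$
whenever $x$ and $y$ differ only in the strategy of user $n$. Every finite game conforms to some $J$.

### B. Social Graph Model

The social graph is a real matrix $W=(w_{nm})$ with $w_{nn}=1$. An absent tie has $w_{nm}=0$. The payoff of user $n$ is its social group utility
$$S_n(x)=\sum_m w_{nm}U_m(x).$$
We define the *misalignment* of user $n$ as
$$\delta_n=\min_{\lambda\ge0}\sum_{m=1}^N J_{nm}\,|1-\lambda w_{nm}|.\tag{1}$$
The factor $\lambda$ appears because multiplying a payoff by a positive number does not change a user's behavior.

### C. Equilibria

Suppose that a mediator draws a profile from a distribution $\nu$ and privately recommends $x_n$ to user $n$.

**Definition 1** ([22], [23]). The distribution $\nu$ is a *correlated equilibrium* (CE) if
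$$\mathbb E_\nu\big[\mathbf 1\{x_n=a\}\,(S_n(b,x_{-n})-S_n(x))\big]\le0\quad\text{for all }n,a,b.$$
It is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\nu[S_n(b,x_{-n})-S_n(x)]\le0$ for all $n,b$.

In a CCE no user gains by opting out in advance. In a CE no user gains by disobeying after it hears its recommendation. The two notions coincide when all $M_n=2$. A mixed SNE is a CE that is a product distribution.

Let $\rho_{\rm CCE}$, $\rho_{\rm CE}$ and $\rho_{\rm SNE}$ be the least value of $V^*-\mathbb E_\nu V$ over the equilibria of each kind. Then $\rho_{\rm CCE}\le\rho_{\rm CE}\le\rho_{\rm SNE}$.

## IV. The Performance Gap of SGUM Games

### A. Main Results

**Theorem 1.** *For every physical graph $J$, every social graph $W$ and all finite strategy sets with $M_n\ge2$,*
$$\sup_U\ \rho_{\rm CCE}=\sum_{n=1}^N\delta_n,$$
*where the supremum is over utilities that conform to $J$.*

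The proof is in Appendix C. The supremum is approached by games in which each user has a dominant strategy. Cascades of deviations therefore add nothing to the worst case.

Two cases illustrate the formula. If all ties are $0$ or $1$, then $\delta_n$ is the total influence $\sum_{m:w_{nm}=0}J_{nm}$ of user $n$ on strangers. When each tie is present with probability $P_L$, as in the Erdős–Rényi experiments of [1], the worst-case gap thus has mean exactly $(1-P_L)\sum_{n\ne m}J_{nm}$. If instead all ties between distinct users equal $w\in(0,1]$, then
$$\delta_n=(1-w)\min\Big\{\sum_{m\ne n}J_{nm},\ \frac{J_{nn}}w\Big\}.$$
For utilities in $[0,1]$, the gap per user is then at most $(1-w)/w$, whatever the size of the network.

**Theorem 2.** *There is an absolute constant $C_0$ such that, in the setting of Theorem 1,*
$$\sum_n\delta_n\ \le\ \sup_U\ \rho_{\rm CE}\ \le\ C_0\sum_n(M_n-1)\,\delta_n .$$
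*The first inequality is an equality when all $M_n=2$.*

Both upper bounds are cases of the next theorem, in which the payoffs need not come from a social graph.

**Theorem 3.** *Consider any finite game with payoffs $S_n$, any function $\Phi$ on profiles, and any numbers $\lambda_n>0$. Let $d_n$ be the largest change in $\lambda_nS_n-\Phi$ that user $n$ can cause unilaterally. Then the game has a CCE with*
$$\mathbb E\,\Phi\ge\max\Phi-\sum_nd_n$$
*and a CE with*
$$\mathbb E\,\Phi\ge\max\Phi-C_0\sum_n(M_n-1)d_n.$$

Theorem 3 is proved in Appendix A and Theorem 2 in Appendix C. When all $d_n$ vanish, $\Phi$ is a weighted potential, and its maximizers are equilibria [24].

### B. Limits of the Guarantee

The factor $M_n-1$ cannot be removed, and correlation cannot be dispensed with.

**Proposition 1.** *Let $0\le w<1$ and $M\ge2$ satisfy $(M-1)(1-w)\le4$. There is a two-user game with $M$ strategies each and $w_{12}=w_{21}=w$, conforming to the all-ones matrix $J$, in which $\rho_{\rm CE}=\frac18\sum_n(M-1)\delta_n$.*

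**Proposition 2.** *Consider the spectrum access game of [1] with three users and two noiseless channels, where any two users on one channel cause each other interference $g>0$. Let $w_{n,n+1}=1$ and $w_{n,n-1}=1-\varepsilon$, with indices modulo $3$ and $0<\varepsilon\le1$. Then $V^*=-2g$ and $\rho_{\rm SNE}=g$, although $\sum_n\delta_n\le3\varepsilon g$.*

The proofs are in Appendix C. The first example adapts the traveler's dilemma [25], and the second resembles Jordan's three-player game [26].

## V. A Distributed Algorithm

### A. Design Principles

We work in the setting of Theorem 3. For an SGUM game one takes $\Phi=V$. Fix a *target* profile $x^\circ$, such as an exact or approximate NUM solution.

Give each user a continuous-time Markov chain on $\mathcal X_n$ with generator $L_n$. It acts on functions of the profile by
$$(L_nF)(x)=\sum_{b}L_n(x_n,b)\,[F(b,x_{-n})-F(x)].$$
Thus $L_nS_n$ is a weighted sum of the gains that user $n$ could obtain by deviating. Let $p_n(t)$ be the law of this chain at time $t$, started from $x_n^\circ$. Its *length* is
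$$\ell_n=\frac12\int_0^\infty\|\dot p_n(t)\|_1\,dt .$$

**Lemma 1.** *Run the chains independently from $x^\circ$, and stop them all at one independent exponential time of mean one. The resulting distribution $\nu$ satisfies*
$$\mathbb E_\nu\sum_n\lambda_nL_nS_n\ \le\ \mathbb E_\nu\Phi-\Phi(x^\circ)+\sum_n\ell_nd_n .$$

The proof is in Appendix A. A chain may make arbitrarily many jumps, but the error term depends only on how far its *law* moves.

### B. Markov Chain Design

Each user takes its accumulated regrets as its jump rates.

**Algorithm 1** (target $x^\circ$, step size $\eta>0$). User $n$ keeps counters $R_n(a,b)$, initially zero. In each round:

1. An exponential random number $\tau$ of mean one is broadcast.
2. User $n$ privately simulates, for time $\tau$ and starting from $x_n^\circ$, the chain that jumps from $a$ to $b$ at rate $\eta R_n(a,b)$. It plays the final state $x_n$.
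3. For every $b$, user $n$ sets
$$R_n(x_n,b)\leftarrow\big[R_n(x_n,b)+\lambda_n(S_n(b,x_{-n})-S_n(x))\big]^+ .$$

In the *coarse version*, a single counter $R_n(b)$ replaces $R_n(a,b)$ for all $a$.

A user needs its own target strategy and the payoff that each of its strategies would have earned in the round. It never evaluates $\Phi$.

### C. Performance Analysis

Let $r(x)$ be the vector of increments in step 3. Its coordinates are $\lambda_n\mathbf 1\{x_n=a\}(S_n(b,x_{-n})-S_n(x))$, with the indicator and the index $a$ omitted in the coarse version. A distribution $\nu$ is a CE, or in the coarse version a CCE, exactly when $\mathbb E_\nu r\le0$.

Let $B>0$ be an upper bound on $\|r(x)\|_2^2$. Put $\Gamma=C_0\sum_n(M_n-1)d_n$, or $\Gamma=\sum_nd_n$ in the coarse version.

**Theorem 4.** *Suppose that all users run Algorithm 1 with $\eta=2\varepsilon/B$, where $\varepsilon>0$. For every $T\ge1$, the profiles $x^1,\dots,x^T$ that they play satisfy*
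$$\mathbb E\,\frac1T\sum_{k=1}^T\Phi(x^k)\ \ge\ \Phi(x^\circ)-\Gamma-\varepsilon,$$
$$\mathbb E\,\Big\|\Big(\frac1T\sum_{k=1}^Tr(x^k)\Big)^+\Big\|_2^2\ \le\ \frac BT\Big(1+\frac{\max\Phi-\Phi(x^\circ)+\Gamma}{\varepsilon}\Big).$$

The proof is in Appendix A. Suppose that $M_n\le M$, and that a move of any user $n$ changes $\Phi$ and $\lambda_nS_n$ by at most $H\ge\varepsilon$. Then we may take $B=NMH^2$, and $T=O(N^2M^2H^3/\varepsilon^3)$ rounds make the second bound at most $\varepsilon^2$. No mixing time enters.

In the coarse version, each $p_n(t)$ moves along a line segment. In the full version the chains are arbitrary. Their laws can rotate many times and can evolve on many time scales. The following theorem controls both effects. We write $\|A\|=\max_i\sum_j|A_{ij}|$.

**Theorem 5.** *There is an absolute constant $C_0$ such that every Markov generator $L$ on $M$ states satisfies*
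$$\frac12\int_0^\infty\|Le^{tL}\|\,dt\le C_0(M-1).$$

The proof is in Appendix B. It assumes neither reversibility nor irreducibility, nor any bound on the rates.

## VI. Applications to Wireless Networks

### A. Database Assisted Spectrum Access

User $n$ selects a channel $a_n$ from a list of at most $M$ channels. When it shares a channel with user $m$, it causes interference $g_{nm}\ge0$ there. The interference plus noise at user $m$ is
$$I_m(a)=\omega^m_{a_m}+\sum_{n\ne m}g_{nm}\mathbf 1\{a_n=a_m\}.$$
Neither the gains nor the ties need be symmetric. Below, $\rho$ denotes either $\rho_{\rm CCE}$, with $c=1$, or $\rho_{\rm CE}$, with $c=C_0(M-1)$.

**Corollary 1.** *(a) Let $U_m=-I_m$ and $w_{nm}\le1$, and put $e_{nm}=(1-w_{nm})g_{nm}$. Then*
$$\rho\le\sum_{n<m}\big(\min\{e_{nm},e_{mn}\}+c\,|e_{nm}-e_{mn}|\big).$$
*(b) Let $U_m=\ln(1+h_m/I_m)$ be the data rate, with signal power $h_m\ge0$ and noise at least $\omega_m>0$ on every channel. For arbitrary ties,*
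$$\rho\le c\sum_{n\ne m}|1-w_{nm}|\ln(1+g_{nm}/\omega_m).$$

The proof is in Appendix D. With symmetric gains and ties, (a) is exactly the bound of [1, Corollary 1]. Part (b) gives the corresponding guarantee, under correlated play, for the data rate game.

Computing an optimal target is NP-hard, since maximum cut is a special case. In planar networks, the standard shifting technique [27] gives a good one.

**Proposition 3.** *Suppose that the users lie in the plane at mutual distances $d_{nm}\ge1$, that $M_n\le M$, and that $J_{nm}\le Ad_{nm}^{-\alpha}$ for $n\ne m$, with $\alpha>2$. For fixed $A,M,\alpha$ and $\varepsilon>0$, a random target with $\mathbb EV(x^\circ)\ge V^*-\varepsilon N$ can be found with $O(N)$ utility evaluations.*

The proof is in Appendix D. In such networks, both finding the target and running Algorithm 1 take polynomial time at fixed accuracy.

### B. Power Control and Random Access Control

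Theorem 1 does not depend on the number of strategies, so its upper bound extends to continuous choices.

**Corollary 2.** *If the strategy sets are compact metric spaces, and the utilities are continuous and conform to $J$, then some CCE has $\mathbb EV\ge V^*-\sum_n\delta_n$.*

The proof is in Appendix D. Consider power control with powers in $[0,P]$, cross gains $g_{nm}$, noise $\omega_m>0$, and utility equal to data rate minus a linear power cost. Here one may take $J_{nm}=\ln(1+g_{nm}P/\omega_m)$ for $n\ne m$. For random access, let the utility be $z_m$ times the success probability minus a linear contention cost. For $n\ne m$, one may take $J_{nm}=z_m$ if $n$ interferes with $m$, and $J_{nm}=0$ otherwise.

## VII. Further Discussion

Theorem 1 covers the negative ties proposed in [1] for security problems. Taking $\lambda=0$ in (1) gives $\delta_n\le\sum_mJ_{nm}$, however hostile user $n$ is. If the remaining users are fully altruistic, then at the best CCE the hostile users cost no more than their direct physical influence.

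The formula also shows that a stronger tie can worsen the guarantee. Let user $n$ have $J_{nm}=1$ for itself and for four neighbors, and no other influence. With four ties of strength $1/2$ it has $\delta_n=1$. Raising one tie to $1$ gives $\delta_n=3/2$, because the user will now harm three neighbors to benefit the fourth.

We have not optimized $C_0$, and our proof gives a very large value. We conjecture that $C_0=1$ suffices in Theorem 5. A directed path with widely separated rates shows that no smaller value is possible.

## VIII. Conclusion

We determined the worst-case gap between SGUM and NUM at the best coarse correlated equilibrium, for all finite games on given physical and social graphs. For correlated equilibria we obtained a bound with the optimal order of dependence on the number of strategies. The continuum proposed in [1] therefore needs neither symmetric ties nor a potential, provided that the users can correlate their choices.

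## Appendix A: Proofs of Lemma 1 and Theorems 3 and 4

*Proof of Lemma 1.* Let $p(t)=\bigotimes_np_n(t)$, so that $\nu=\int_0^\infty e^{-t}p(t)\,dt$. The function $\phi(t)=\mathbb E_{p(t)}\Phi$ has derivative $\mathbb E_{p(t)}\sum_nL_n\Phi$. Integration by parts gives
$$\mathbb E_\nu\sum_nL_n\Phi=\int_0^\infty e^{-t}\phi'(t)\,dt=\mathbb E_\nu\Phi-\Phi(x^\circ).\tag{2}$$

Put $F_n=\lambda_nS_n-\Phi$, and let $\bar F_n(a,t)$ be the mean of $F_n(a,x_{-n})$ under $p(t)$. Its values at any two strategies $a$ differ by at most $d_n$. Since $p(t)$ is a product and the entries of $\dot p_n(t)=p_n(t)L_n$ sum to zero,
$$\mathbb E_{p(t)}L_nF_n=\sum_a\dot p_n(t)(a)\,\bar F_n(a,t)\le\tfrac12\|\dot p_n(t)\|_1\,d_n .$$
Hence $\mathbb E_\nu L_nF_n\le\ell_nd_n$. Sum over $n$ and add (2). ∎

*Proof of Theorem 4.* In the full version, $\ell_n\le C_0(M_n-1)$ by Theorem 5. In the coarse version, the rate of jumping to $b$ is a number $y_b$ that does not depend on the current state. Let $\bar y=\sum_by_b$. If $\bar y=0$, the law is constant. Otherwise $p_n(t)=e^{-\bar yt}p_n(0)+(1-e^{-\bar yt})y/\bar y$, so $\ell_n\le1$. In both versions, $\sum_n\ell_nd_n\le\Gamma$ in every round.

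Let $R^k$ be the vector of all counters after round $k$. The generators used in round $k$ satisfy
$$\eta\langle R^{k-1},r(x)\rangle=\sum_n\lambda_n(L_nS_n)(x).$$
Also,
$$\|R^k\|_2^2\le\|R^{k-1}\|_2^2+2\langle R^{k-1},r(x^k)\rangle+B.$$
Apply Lemma 1 conditionally on the past and sum over $k$. With $\bar\Phi=\mathbb E\frac1T\sum_k\Phi(x^k)$ and $2/\eta=B/\varepsilon$, we obtain
$$0\le\mathbb E\|R^T\|_2^2\le TB\Big(1+\frac{\bar\Phi-\Phi(x^\circ)+\Gamma}{\varepsilon}\Big).$$
The right side is therefore nonnegative, which is the first claim. The second follows from $\bar\Phi\le\max\Phi$ and the coordinatewise inequality $(\sum_kr(x^k))^+\le R^T$. ∎

*Proof of Theorem 3.* Choose $x^\circ$ to maximize $\Phi$, and let $\nu_T$ be the average of the laws of $x^1,\dots,x^T$. By Theorem 4 and Jensen's inequality, $(\mathbb E_{\nu_T}r)^+\to0$ as $T\to\infty$. Any limit point of $\nu_T$ is therefore an exact equilibrium with $\mathbb E\Phi\ge\max\Phi-\Gamma-\varepsilon$. The set of equilibria is compact, so we may let $\varepsilon\to0$. ∎

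## Appendix B: Proof of Theorem 5

We give each state a budget of one, spread over time scales, and charge the motion of the law to these budgets.

Assume $L\ne0$, so that $M\ge2$, and let $X$ be the chain. Put
$$v(t)=\|Le^{tL}\|,\qquad q(t)=t\,v(t).$$
The matrix $e^{tL}$ is stochastic and invertible. Hence $v$ is positive, bounded and nonincreasing, and $\|L^2e^{tL}\|\le v(t/2)^2$. Call $t$ *regular* if $v(t/4)\le8v(t)$. For regular $t$ and all $s\ge t/2$,
$$\|Le^{sL}\|\le8v(t),\qquad\|L^2e^{sL}\|\le64v(t)^2.\tag{3}$$

For $\kappa>0$, define
$$K=\kappa(\kappa I-L)^{-1},\qquad D_k(\kappa)=(K-K^2)_{kk},\qquad D(\kappa)=\sum_kD_k(\kappa).$$
Let $\sigma_1<\sigma_2<\sigma_3$ be the first points of a Poisson process of rate $\kappa$, independent of $X$.

**Lemma 2.**

*(a) $D_k(\kappa)=\mathbb P_k(X_{\sigma_1}=k,\ X\text{ avoids }k\text{ on }[\sigma_2,\sigma_3])$. In particular, $D_k\ge0$.*

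*(b) $\int_0^\infty D(\kappa)\,d\kappa/\kappa\le M$.*

*(c) $\|K-K^2\|\le2D(\kappa)$.*

*Proof.* We have $K_{ik}=\mathbb P_i(X_{\sigma_1}=k)$. Let $h_{ik}(\kappa)$ be the probability that the chain, started at $i$, visits $k$ during $[0,\sigma_1]$. The strong Markov property and the memorylessness of $\sigma_1$ give $K_{ik}=h_{ik}K_{kk}$. Thus
$$D_k=\sum_iK_{ki}(K_{kk}-K_{ik})=K_{kk}\sum_iK_{ki}(1-h_{ik}),$$
which is (a).

Differentiation gives $\kappa\,dK/d\kappa=K-K^2$. Since $0\le K_{kk}\le1$, this proves (b).

Finally, $h_{ik}$ lies in $[0,1]$ and is nonincreasing in $\kappa$. Therefore
$$(K-K^2)_{ik}=\kappa\frac{d}{d\kappa}(h_{ik}K_{kk})\le D_k.$$
Each row of $K-K^2$ sums to zero, so its absolute sum is twice the sum of its positive entries. This proves (c). ∎

The next lemma handles times at which the law moves quickly. At such times the chain must pass through many states without soon returning to them.

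**Lemma 3.** *Let $A=2^{16}$ and $q_0=2^{27}$. Suppose that $t$ is regular, that $q=q(t)\ge q_0$, and that $At/q^2\le\beta\le2At/q^2$. Then $q\le C_1D(\kappa)$ for every $\kappa\in[1/\beta,2/\beta]$, where $C_1$ is an absolute constant.*

*Proof.* Write $v=v(t)$. Choose a state $i$ and a function $f$ with $|f|\le1$ and $(Le^{tL}f)(i)=v$. For $0\le s\le t/2$, put
$$u(s,k)=(e^{(t-s)L}f)(k),\qquad z(s,k)=-\partial_su(s,k).$$
Then $|u|\le1$, and (3) gives $|z|\le8v$ and $|\partial_sz|\le64v^2$.

Start the chain at $i$. Both $Y_s=u(s,X_s)$ and $z(s,X_s)$ are martingales on $[0,t/2]$. Extend $Y$ to all real $s$ by its endpoint values.

*Step 1: many times are good.* Call $s\in[t/8,3t/8]$ *active* if $z(s,X_s)\ge v/2$. Since $\mathbb Ez(s,X_s)=v$ and $z\le8v$, each such $s$ is active with probability at least $1/16$. The active times therefore have expected measure at least $t/64$.

Call $s$ *rough* if $|Y_{s'}-Y_s|\ge v|s'-s|/4$ for some $s'$ with $|s'-s|\ge\beta$. Suppose that this happens with $r\le|s'-s|\le2r$. Then $Y$ differs from $Y_{s-2r}$ by at least $vr/8$ somewhere in $[s-2r,s+2r]$. By Doob's maximal inequality, the probability of this is at most
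$$\frac{64\,[m(s+2r)-m(s-2r)]}{v^2r^2},\qquad\text{where }m(s)=\mathbb EY_s^2.$$
The function $m$ is nondecreasing with values in $[0,1]$, so the integral of this bound over $s$ is at most $256/(v^2r)$. Sum over $r=\beta,2\beta,4\beta,\dots$. The rough times have expected measure at most
$$\frac{512}{v^2\beta}\le\frac{512\,t}{A}=\frac t{128}.$$
Call a time *good* if it is active and not rough. The good times have expected measure at least $t/128$.

*Step 2: the chain makes no intermediate returns near a good time.* Let $\ell=1/(256v)=t/(256q)$. Since $q\ge q_0$, we have $3\beta\le\ell\le t/8$.

Let $s$ be good and $X_s=k$. For $|s'-s|\le\ell$,
$$z(s',k)\ge v/2-64v^2\ell=v/4.$$
If also $X_{s'}=k$, then $|Y_{s'}-Y_s|=|u(s',k)-u(s,k)|\ge v|s'-s|/4$. As $s$ is not rough,
$$X_{s'}\ne k\quad\text{whenever }\beta\le|s'-s|\le\ell.\tag{4}$$

*Step 3: charging the states.* Cover $[t/8,3t/8]$ by at most $t/\ell$ intervals of length $\ell$. Fix one interval and a state $k$. Let $\tau$ be the first time in the interval at which the chain is at $k$, if there is one.

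Suppose that $s$ is a good time in this interval with $X_s=k$. By (4), we have $\tau\le s<\tau+\beta$. Also by (4), the chain avoids $k$ on $[s+\beta,s+\ell]$, which contains $[\tau+2\beta,\tau+3\beta]$. By the strong Markov property at $\tau$, the expected measure of such times $s$ is at most
$$o_k=\int_0^\beta\mathbb P_k\big(X_s=k,\ X\text{ avoids }k\text{ on }[2\beta,3\beta]\big)\,ds .$$
Step 1 now gives $t/128\le(t/\ell)\sum_ko_k$, so $\sum_ko_k\ge\ell/128$.

The triple $(\sigma_1,\sigma_2,\sigma_3)$ has density $\kappa^3e^{-\kappa s_3}$ on $0<s_1<s_2<s_3$. In Lemma 2(a), restrict to $s_1\le\beta$ and $2\beta\le s_2\le s_3\le3\beta$. For $1\le\kappa\beta\le2$, this gives
$$D_k(\kappa)\ge\kappa^3e^{-3\kappa\beta}\,\frac{\beta^2}2\,o_k\ge\frac{e^{-6}o_k}{2\beta}.$$
Hence $D(\kappa)\ge e^{-6}\ell/(256\beta)$. Since $\ell/\beta\ge q/(512A)$, the lemma follows. ∎

*Proof of Theorem 5.* For $j\in\mathbb Z$, let $t_j=4^j$ and $q_j=q(t_j)$. Since $v$ is nonincreasing, $\int_0^\infty v\le3\sum_jq_j$.

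If $t_j$ is not regular, then $q_j\le q_{j-1}/2$. The sums $\sum_{j\le j_0}q_j$ are finite because $v$ is bounded. Applying the inequality within these sums and letting $j_0\to\infty$ gives
$$\sum_jq_j\le2\sum_{j:\ t_j\text{ regular}}q_j .$$
We split the regular indices into two classes.

First suppose that $q_j<q_0$. Since $K^{-1}=I-L/\kappa$, we have the identity
$$Le^{tL}=\kappa\,(K^2-K)\,(I-L/\kappa)^2e^{tL}.$$
For $\kappa\in[1/t_j,4/t_j]$, Lemma 2(c) and (3) give
$$q_j\le8(1+8q_0)^2D(\kappa).$$
These intervals have disjoint interiors, and each has measure $\ln4$ under $d\kappa/\kappa$. By Lemma 2(b), this class contributes $O(M)$.

Now suppose that $q_j\ge q_0$. Let $\beta_j$ be the integer power of two in $[At_j/q_j^2,\,2At_j/q_j^2)$. The indices with a given value $\beta_j=\beta$ satisfy
$$2^j\sqrt{A/\beta}\le q_j\le2^j\sqrt{2A/\beta}.$$
By Lemma 3, each of these $q_j$ is at most $C_1D(\kappa)$ for every $\kappa\in[1/\beta,2/\beta]$. Summing the geometric series, their total is at most $3C_1D(\kappa)$ for every such $\kappa$. As $\beta$ ranges over the powers of two, these intervals have disjoint interiors and measure $\ln2$. By Lemma 2(b), this class also contributes $O(M)$.

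All constants are absolute and $M\le2(M-1)$, so the theorem follows. ∎

## Appendix C: Proofs for Section IV

*Proof of Theorems 1 and 2.* We have $\lambda_nS_n-V=\sum_m(\lambda_nw_{nm}-1)U_m$. With $\Phi=V$, it follows that $d_n\le\sum_mJ_{nm}|1-\lambda_nw_{nm}|$. Apply Theorem 3 and take the infimum over $\lambda_n>0$. By continuity this equals the minimum in (1), which proves both upper bounds.

For the lower bounds, linear programming duality gives
$$\delta_n=\max\Big\{\sum_mu_{nm}:\ |u_{nm}|\le J_{nm},\ \sum_mw_{nm}u_{nm}\le0\Big\}.$$
The vector with $u_{nn}=-J_{nn}$ and all other entries zero satisfies the last constraint strictly. Mixing it with a maximizer gives, for any $\varepsilon>0$, a feasible vector with $\sum_mw_{nm}u_{nm}<0$ and $\sum_mu_{nm}\ge\delta_n-\varepsilon$.

Label one strategy of each user by $0$, and set
$$U_m(x)=-\sum_nu_{nm}\mathbf 1\{x_n\ne0\}.$$
These utilities conform to $J$. User $n$ is indifferent among its nonzero strategies, and gains a fixed positive amount by leaving $0$. Hence no CCE gives positive probability to $x_n=0$. Every CCE, and so every CE, has $\mathbb EV\le-\sum_n\delta_n+N\varepsilon$, while $V^*\ge V(0,\dots,0)=0$. Let $\varepsilon\to0$.

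When all $M_n=2$, the two notions of equilibrium coincide, which gives the last claim of Theorem 2. ∎

*Proof of Proposition 1.* Let the strategies be $0,\dots,M-1$, and put $\gamma=(1-w)/8$. Define
$$U_1=\gamma\min(x_1,x_2)+\tfrac14\operatorname{sgn}(x_2-x_1),$$
and define $U_2$ symmetrically. Each utility has range at most $\gamma(M-1)+1/2\le1$. By (1), $\delta_1=\delta_2=1-w$. Moreover,
$$S_1=\gamma\big[(1+w)\min(x_1,x_2)+2\operatorname{sgn}(x_2-x_1)\big].$$

In a CE, let $k$ be the largest strategy recommended to either user with positive probability, say to user 1. Suppose that $k\ge1$. Let $j\le k$ be the largest strategy of user 2 that occurs together with $x_1=k$. Switching from $k$ to $\max(j-1,0)$ gains strictly against $x_2=j$ and loses nothing against $x_2<j$. This contradicts the equilibrium condition.

So the only CE is $(0,0)$, and $\rho_{\rm CE}=2\gamma(M-1)=(M-1)(1-w)/4$. ∎

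*Proof of Proposition 2.* Label the channels $\pm1$, and let $\mu_n$ be the mean of $a_n$ in a mixed SNE. User $n$ minimizes $a_n(2\mu_{n+1}+(2-\varepsilon)\mu_{n-1})$.

Suppose that some mean is nonzero, and choose $n$ so that $|\mu_{n+1}|$ is largest. The bracket then has the sign of $\mu_{n+1}$, so $\mu_n=-\operatorname{sgn}\mu_{n+1}$. Now $|\mu_n|=1$ is largest, and the argument repeats. The signs would have to alternate around a triangle, which is impossible.

Thus all users choose uniformly. On average $3/2$ pairs share a channel, compared with one pair at the optimum, and each such pair costs $2g$. This gives $V^*=-2g$ and $\rho_{\rm SNE}=g$. Taking $J_{nm}=g$ for $m\ne n$ and $\lambda=1$ in (1) gives $\delta_n\le\varepsilon g$. ∎

## Appendix D: Proofs for Section VI

*Proof of Corollary 1.* (a) Up to terms that do not depend on $a_n$, we have $S_n-V=\sum_{m\ne n}e_{nm}\mathbf 1\{a_n=a_m\}$. Apply Theorem 3 with $\lambda_n=1$ and
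$$\Phi=V+\sum_{n<m}\min\{e_{nm},e_{mn}\}\,\mathbf 1\{a_n=a_m\}.$$
Then $d_n\le\sum_{m\ne n}(e_{nm}-e_{mn})^+$, so $\sum_nd_n\le\sum_{n<m}|e_{nm}-e_{mn}|$. The claim follows because $0\le\Phi-V\le\sum_{n<m}\min\{e_{nm},e_{mn}\}$.

(b) Raising $I\ge\omega_m$ to $I+g$ lowers $\ln(1+h_m/I)$ by
$$\ln\frac{I+g}{I}-\ln\frac{I+g+h_m}{I+h_m}\le\ln(1+g/\omega_m).$$
So we may take $J_{nm}=\ln(1+g_{nm}/\omega_m)$ for $m\ne n$. Apply Theorems 1 and 2, using $\lambda=1$ in (1). ∎

*Proof of Proposition 3.* Partition the plane by a uniformly shifted grid of squares of side $s$. Let $Z$ be the sum of $J_{nm}$ over ordered pairs of users in different squares. A pair is separated with probability at most $\min(1,2d_{nm}/s)$. A disk of radius $r\ge1$ contains $O(r^2)$ users and $\alpha>2$. Hence some $s$ that does not depend on $N$ gives $\mathbb EZ\le\varepsilon N/2$.

Fix a reference profile. Define $\tilde V$ by evaluating each $U_m$ with all users outside the square of $m$ held at their reference strategies. Then $|\tilde V-V|\le Z$. We can maximize $\tilde V$ separately in each occupied square, with $M^{O(s^2)}$ evaluations per square. Its maximizer has $V\ge V^*-2Z$. ∎

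*Proof of Corollary 2.* For each user, take increasing finite subsets of its strategy set whose union is dense, each containing its strategy in a fixed NUM optimum. By Theorem 1, each restricted game has a CCE with $\mathbb EV\ge V^*-\sum_n\delta_n$. Take a weak limit along a subsequence. The welfare bound passes to the limit, as does the CCE inequality for each deviation in the dense union. Uniform continuity extends the inequality to all deviations. ∎
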